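# Consistency of Fixed Design Regression Estimates from One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of Georgiev's limit theorems for the linear smoother $g_n(x)=\sum_i w_{ni}(x)Y_{ni}$ in fixed design regression with independent centered errors. The weights are bounded in $\ell^1$, have total mass tending to one, and concentrate at a continuity point $x$ of the bounded regression function. Under his conditions on the size of the weights and of the errors, weak, mean square, strong and complete consistency all follow from Stein's leave-one-out identity. No exponential, maximal or higher moment inequality is used. The strong law concerns a single sequence of errors with bounded moments of order $r>2$, or an arbitrary array if $r>3$. Asymptotic normality holds under a Liapunov condition when the error variances are bounded away from zero. Examples show that these two restrictions, left implicit in the original, cannot be dropped.

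*AMS subject classifications:* Primary 62G08; Secondary 60F15, 60E15.

*Key words and phrases:* fixed design, linear smoother, weighted sums, complete convergence, Stein's identity.

## 1. Introduction

Let $g$ be a bounded real function on a compact set $A\subset R^p$. At known points $x_{n1},\dots,x_{nn}$ of $A$ one observes

$$Y_{ni}=g(x_{ni})+\varepsilon_{ni},\qquad i=1,\dots,n,\tag{1.1}$$

where, for each $n$, the errors are independent with mean zero. The kernel estimates of Priestley and Chao [11] and of Gasser and Müller [5], like many others, have the form

$$g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_{ni}\tag{1.2}$$

with nonrandom weights, possibly negative. Georgiev [6] treated all such estimates together. His main results are laws of large numbers for $g_n(x)$ in several modes of convergence, accompanied by a central limit theorem.

The arguments in [6] are brief because the probabilistic work is quoted. They call on two theorems of Rohatgi [14], the law of the iterated logarithm, Bernstein's inequality (see Bennett [2]) and Liapunov's theorem. The hardest result is complete consistency when the weights are $O(n^{-s})$ and the errors are dominated by a variable with a moment of order $1+1/s$. It contains the theorem of Hsu and Robbins [9].

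Several proofs of results of this kind are known. Pruitt [12], whose theorem Rohatgi extended, divides the summands into three ranges of size and estimates a high moment. Later treatments use the inequality of Hoffmann-Jørgensen [8], which rests on stopping times and symmetrization, or a Rosenthal inequality with truncation and recentering. See Pruss [13] for the first method, Wang *et al.* [17] for the second, and Hu *et al.* [10] for extensions of Rohatgi's theorem. The shortest route known to us is through the inequality of Fuk and Nagaev [4]. Its proof majorizes the exponential function by a quadratic, multiplies moment generating functions, and optimizes a parameter.

Here all of these tools are replaced by one elementary computation. If $T$ is a sum of independent centered variables $Z_i$, then

$$E\,Tf(T)=\sum_i E\,Z_i\,[f(T)-f(T-Z_i)].$$

Taking for $f$ a clipped linear function proves the weak law in one display, with no truncation of the errors. Taking for $f$ a positive part gives a Chebyshev inequality that can be iterated. The strong law and both theorems on complete consistency then differ mainly in the number of iterations. The only properties of the positive part that we need are its sign, its zero set and its Lipschitz constant.

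The identity is due to Stein [15], and piecewise linear test functions are familiar in normal approximation (Chen, Goldstein, and Shao [3]). The iteration is modeled on Lemma 2.1 of Arratia and Baxendale [1], which concerns nonnegative variables and involves their mean, whereas we need the variance. Goldstein and Işlak [7] obtain variance bounds from a related identity, by way of moment generating functions. Our tail bound is itself a crude form of the Fuk–Nagaev inequality, and the one-sided cutoff in its proof is the usual one. What we offer is its derivation and the resulting proofs of Theorems 2, 4, 5 and 6. The proofs of Theorems 1, 3 and 7 are standard and are included to make the account complete.

Section 2 states the seven theorems, numbered as in [6]. Three of them need a hypothesis that the original proof presupposes but the original statement does not make explicit:

- a single sequence of errors in Theorem 4, unless $r>3$;
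- a nonrandom bound on the errors in Theorem 6;
- variances bounded away from zero in Theorem 7.

We show that each statement is false without it. Section 3 contains the proofs. The corollary in [6] on the rate of normal approximation, an application of the Berry–Esseen theorem, is not treated.

## 2. Results

Fix $x\in A$, and write $w_{ni}=w_{ni}(x)$ and $m_n=\max_{i\le n}|w_{ni}|$. The errors are always independent within each row and have mean zero. Nothing is assumed about the relation between rows, except in Theorem 4(i). Bounds on the errors are uniform in $n$ and $i$, and limits are taken as $n\to\infty$.

The conditions on the weights are

$$\sum_i w_{ni}\to1,\tag{2.1}$$

$$\sum_i|w_{ni}|\le B\quad\text{for all }n,\tag{2.2}$$

$$\sum_i|w_{ni}|\,I_{\{\|x_{ni}-x\|>a\}}\to0\quad\text{for every }a>0.\tag{2.3}$$

They take care of the bias.

**Theorem 1.** *Let $g$ be bounded on $A$ and continuous at $x$, and let (2.1)–(2.3) hold. Then $Eg_n(x)\to g(x)$.*

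We say that the errors are *dominated* by a random variable $\varepsilon$ if

$$P\{|\varepsilon_{ni}|\ge u\}\le P\{|\varepsilon|\ge u\}\quad\text{for all }n,\ i\text{ and }u>0.\tag{2.4}$$

**Theorem 2.** *Under the hypotheses of Theorem 1, let (2.4) hold with $E|\varepsilon|<\infty$, and let $m_n\to0$. Then $E|g_n(x)-g(x)|\to0$. In particular, $g_n(x)\to g(x)$ in probability.*

**Theorem 3.** *Under the hypotheses of Theorem 1, let $\sup E\varepsilon_{ni}^2<\infty$ and $\sum_iw_{ni}^2\to0$. Then $E[g_n(x)-g(x)]^2\to0$.*

Recall that $U_n\to u$ *completely* if $\sum_nP\{|U_n-u|>\delta\}<\infty$ for every $\delta>0$. This implies almost sure convergence.

**Theorem 4.** *Under the hypotheses of Theorem 1, let $\sup E|\varepsilon_{ni}|^r<\infty$ for some $r>2$, and let $m_n=O(n^{-1/2})$.*

(i) *If the errors form a single sequence, $\varepsilon_{ni}=\varepsilon_i$, then $g_n(x)\to g(x)$ almost surely.*

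(ii) *If $r>3$, then $g_n(x)\to g(x)$ completely, for any array of errors.*

The condition on $m_n$ is weaker than the one in [6], which is $m_n^2\,n\log\log n\to0$.

**Theorem 5.** *Under the hypotheses of Theorem 1, let $m_n=O(n^{-s})$ for some $s>0$, and let (2.4) hold with $E|\varepsilon|^{1+1/s}<\infty$. Then $g_n(x)\to g(x)$ completely.*

**Example.** Take $g=0$, $x_{ni}=x$, $w_{ni}=1/n$, and identically distributed errors. Theorem 2 becomes Khinchin's weak law, and Theorem 5 with $s=1$ becomes the Hsu–Robbins theorem. Section 3 therefore proves both from first principles.

For bounded errors the weights may decrease much more slowly.

**Theorem 6.** *Under the hypotheses of Theorem 1, let $|\varepsilon_{ni}|\le c$ almost surely for a constant $c$, and let $m_n\log n\to0$. Then $g_n(x)\to g(x)$ completely.*

The central limit theorem does not need (2.1)–(2.3).

**Theorem 7.** *Let $\inf E\varepsilon_{ni}^2>0$ and $\sup E|\varepsilon_{ni}|^{2+t}<\infty$ for some $t>0$. Suppose that $m_n>0$ and*

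$$L_n(t)=\frac{\sum_i|w_{ni}|^{2+t}}{(\sum_iw_{ni}^2)^{1+t/2}}\to0.\tag{2.5}$$

*Then $(g_n(x)-Eg_n(x))/(\operatorname{Var}g_n(x))^{1/2}$ converges in distribution to $N(0,1)$.*

*Remark.* The three hypotheses listed in the Introduction cannot be omitted. In the following examples $g=0$, all design points equal $x$, and $n$ is large.

(a) The proof of Theorem 4 in [6] invokes the law of the iterated logarithm, a theorem about a single sequence. For arrays the conclusion can fail when $r\le3$. Put $N=\lceil\sqrt n\log\log n\rceil$, and let $w_{ni}=1/N$ for $i\le N$ and $w_{ni}=0$ otherwise. Then $m_n^2\,n\log\log n\to0$. Let all errors in the array be independent, with $\varepsilon_{ni}$ equal to each of $\pm N$ with probability $N^{-3}/2$ and zero otherwise, so that $E|\varepsilon_{ni}|^3=1$. The probability that exactly one of $\varepsilon_{n1},\dots,\varepsilon_{nN}$ is nonzero is asymptotic to $N^{-2}$, which is not summable in $n$. By the second Borel–Cantelli lemma, almost surely $|g_n(x)|=1$ infinitely often.

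(b) In [6] the errors of Theorem 6 are described as bounded, and the condition is written $\sup_i|\varepsilon_i|<\infty$ almost surely. A random bound is not enough. Let $\varepsilon_1$ be symmetric with $P\{|\varepsilon_1|>u\}=u^{-2}$ for $u\ge1$, and let the other errors vanish. Take $w_{n1}=(\log n)^{-2}$ and the other weights equal to $1/n$. Then $P\{|g_n(x)|>1\}=(\log n)^{-4}$ is not summable.

(c) The proof of Theorem 7 in [6] divides by the infimum of the variances. If $w_{ni}=1/n$, $\varepsilon_1$ is a random sign and the other errors vanish, then (2.5) holds, but the standardized estimate equals $\varepsilon_1$.

## 3. Proofs

Let $Z_1,\dots,Z_N$ be independent and integrable, and put $T=\sum_iZ_i$ and $T_i=T-Z_i$. Let $f$ be a Lipschitz function, and suppose that $f$ is bounded or that the $Z_i$ have finite variances. Since $Z_i$ and $T_i$ are independent,

$$E\,Tf(T)=\sum_iE\,Z_i[f(T)-f(T_i)]+\sum_iEZ_i\cdot Ef(T_i).\tag{3.1}$$

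The last sum vanishes if the $Z_i$ are centered. It is nonpositive if $f\ge0$ and all $EZ_i\le0$.

*Proof of Theorem 1.* Let $C=\sup_A|g|$, and let $\omega(a)$ be the supremum of $|g(y)-g(x)|$ over $y\in A$ with $\|y-x\|\le a$. As in [6], separating the near design points from the far ones gives

$$|Eg_n(x)-g(x)|\le B\omega(a)+2C\sum_i|w_{ni}|I_{\{\|x_{ni}-x\|>a\}}+C\Big|\sum_iw_{ni}-1\Big|.$$

Let $n\to\infty$ and then $a\to0$. ∎

For Theorems 2–6 it remains to show that

$$S_n=g_n(x)-Eg_n(x)=\sum_iw_{ni}\varepsilon_{ni}$$

tends to zero in the required sense.

*Proof of Theorem 2.* Fix $\delta>0$ and take $f(u)=\max(-1,\min(1,u/\delta))$. Then $|u|\le\delta+uf(u)$ and $|f(u)-f(u')|\le\min(2,|u-u'|/\delta)$. By (3.1) with $Z_i=w_{ni}\varepsilon_{ni}$,

$$E|S_n|\le\delta+\sum_i|w_{ni}|\,E\Big[|\varepsilon_{ni}|\min\Big(2,\frac{m_n|\varepsilon_{ni}|}{\delta}\Big)\Big]\le\delta+B\,E\Big[|\varepsilon|\min\Big(2,\frac{m_n|\varepsilon|}{\delta}\Big)\Big].$$

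The second step uses (2.2) and (2.4), the integrand being a nondecreasing function of $|\varepsilon_{ni}|$. The last expectation tends to zero by dominated convergence, and $\delta$ is arbitrary. ∎

*Proof of Theorem 3.* With $f(u)=u$, (3.1) reads $ES_n^2=\sum_iw_{ni}^2E\varepsilon_{ni}^2$, which tends to zero. ∎

The next three theorems rest on a third choice of $f$.

**Lemma.** *Let $X_1,\dots,X_n$ be independent with mean zero and $\sum_iEX_i^2\le v<\infty$. For all $\delta,h>0$ and every integer $k\ge1$,*

$$P\Big\{\Big|\sum_iX_i\Big|>\delta+2kh,\ \max_i|X_i|\le h\Big\}\le2\Big(\frac{v}{\delta h}\Big)^k.$$

*Proof.* Put $Z_i=\min(X_i,h)$, so that $EZ_i\le0$ and $Z_i^2\le X_i^2$. Let $q(t)$ be the maximum of $P\{T>t\}$ over all sums $T=\sum_{i\in J}Z_i$ with $J\subset\{1,\dots,n\}$.

Fix such a sum, let $t\ge\delta$, and take $f(u)=(u-t-h)^+$. Then

$$Tf(T)\ge\delta h\,I_{\{T>t+2h\}},\qquad Z_i[f(T)-f(T_i)]\le Z_i^2\,I_{\{T_i>t\}}\quad(i\in J).$$

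The second inequality holds because $f$ has Lipschitz constant one, and because $T_i\le t$ forces $T\le t+h$ and hence $f(T)=f(T_i)=0$. By (3.1) and independence,

$$\delta h\,P\{T>t+2h\}\le\sum_{i\in J}EZ_i^2\;P\{T_i>t\}\le v\,q(t).$$

Thus $q(t+2h)\le(v/\delta h)\,q(t)$, and $k$ steps starting from $q(\delta)\le1$ give $q(\delta+2kh)\le(v/\delta h)^k$. On the event $\max_i|X_i|\le h$ we have $Z_i=X_i$ for all $i$, so this bounds the upper tail. For the lower tail, replace $X_i$ by $-X_i$. ∎

Put $M_n=\max_i|w_{ni}\varepsilon_{ni}|$, and suppose that $\sigma^2=\sup E\varepsilon_{ni}^2$ is finite. By (2.2) the lemma applies to $X_i=w_{ni}\varepsilon_{ni}$ with $v=B\sigma^2m_n$. From now on $\delta>0$ is arbitrary and $h=\delta/(2k)$. The lemma then reads

$$P\{|S_n|>2\delta,\ M_n\le h\}\le2\Big(\frac{2kB\sigma^2m_n}{\delta^2}\Big)^k.\tag{3.2}$$

*Proof of Theorem 4.* Take $k=3$. The right side of (3.2) is $O(n^{-3/2})$ and so is summable.

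(i) By the Borel–Cantelli lemma it suffices to show that $M_n\to0$ almost surely. Since $r>2$, we have $\sum_iE|\varepsilon_i/\sqrt i\,|^r<\infty$, so $\varepsilon_i/\sqrt i\to0$ almost surely. Hence $\max_{i\le n}|\varepsilon_i|=o(\sqrt n)$, and $M_n\le m_n\max_{i\le n}|\varepsilon_i|\to0$.

(ii) Markov's inequality and (2.2) give

$$P\{M_n>h\}\le h^{-r}Bm_n^{r-1}\sup E|\varepsilon_{ni}|^r=O(n^{-(r-1)/2}).$$

This is summable when $r>3$, and therefore so is $P\{|S_n|>2\delta\}$. ∎

*Proof of Theorem 5.* Choose $K$ with $m_n\le Kn^{-s}$ for all $n$. Since $|\sum_iw_{ni}|\le Kn^{1-s}$, condition (2.1) forces $s\le1$. Hence $\sigma^2\le E\varepsilon^2<\infty$.

Fix $k>1/s$, which makes the right side of (3.2) summable. By (2.4), Markov's inequality and (2.2),

$$P\{M_n>h\}\le\sum_iP\{|w_{ni}\varepsilon|\ge h\}\le\frac Bh\,E\big[|\varepsilon|\,I_{\{n^s\le K|\varepsilon|/h\}}\big].$$

The indicator equals one for at most $(K|\varepsilon|/h)^{1/s}$ values of $n$. Consequently

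$$\sum_nP\{M_n>h\}\le\frac Bh\Big(\frac Kh\Big)^{1/s}E|\varepsilon|^{1+1/s}<\infty,$$

and so $\sum_nP\{|S_n|>2\delta\}<\infty$. ∎

*Proof of Theorem 6.* Take $k=\lceil\log n\rceil$, so that $km_n\to0$. For large $n$ we have $M_n\le cm_n\le h$ almost surely, and the quantity in parentheses in (3.2) is at most $e^{-2}$. Hence $P\{|S_n|>2\delta\}\le2n^{-2}$. ∎

*Proof of Theorem 7.* We use the characteristic function version of Stein's argument, due to Tikhomirov [16].

We may assume $t\le1$. Indeed, $\rho_n=m_n/(\sum_jw_{nj}^2)^{1/2}$ satisfies $\rho_n^{2+t}\le L_n(t)$ and $L_n(1)\le\rho_n$, so the hypotheses for some $t>1$ imply those for $t=1$.

Put $Z_j=w_{nj}\varepsilon_{nj}/(\operatorname{Var}S_n)^{1/2}$. Then $\sum_jEZ_j^2=1$, and

$$\Lambda_n=\sum_jE|Z_j|^{2+t}\le\frac{\sup E|\varepsilon_{nj}|^{2+t}}{(\inf E\varepsilon_{nj}^2)^{1+t/2}}\,L_n(t)\to0.$$

Let $\varphi(\tau)=Ee^{\mathrm i\tau T}$, where $T=\sum_jZ_j$. Apply (3.1) with $f(u)=e^{\mathrm i\tau u}$ to $\varphi'(\tau)=\mathrm iE\,Tf(T)$, and write $\varphi(\tau)=\sum_jEZ_j^2\,Ee^{\mathrm i\tau Z_j}\,Ee^{\mathrm i\tau T_j}$. This gives

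$$\varphi'(\tau)+\tau\varphi(\tau)=\sum_jEe^{\mathrm i\tau T_j}\Big\{\mathrm iE\,Z_j\big(e^{\mathrm i\tau Z_j}-1-\mathrm i\tau Z_j\big)+\tau\,EZ_j^2\;E\big(e^{\mathrm i\tau Z_j}-1\big)\Big\}.$$

For real $y$ we have $|e^{\mathrm iy}-1|\le2|y|^t$ and $|e^{\mathrm iy}-1-\mathrm iy|\le2|y|^{1+t}$. Also $EZ_j^2\,E|Z_j|^t\le E|Z_j|^{2+t}$ by Hölder's inequality. The right side therefore has modulus at most $4|\tau|^{1+t}\Lambda_n$. Integrating the derivative of $e^{\tau^2/2}\varphi(\tau)$ from $0$ to $\tau$ yields

$$|\varphi(\tau)-e^{-\tau^2/2}|\le4|\tau|^{2+t}\Lambda_n\to0.$$

By Lévy's continuity theorem, this pointwise convergence of characteristic functions implies convergence in distribution to $N(0,1)$. ∎
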